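# Exact crossing numbers of butterflies without wrap-around, with application to the wrapped butterfly and the cube connected cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral flow that sends one unit from every input to every output of a multistage network with unique routes, and sharpen the crossing number bound obtained from it. Together with the recently proved Zarankiewicz formula, the sharpened bound is exact for several classical networks. The $n$-dimensional butterfly without wrap-around has crossing number $4^{n-1}-n2^{n-1}$, and the Beneš network has crossing number $4^n-(n+1)2^n$. We also obtain exact values for the unwrapped butterflies of every even radix and for the cube connected paths. For the butterfly with wrap-around, Shahrokhi and Székely proved the lower bound $(\frac{16}{125}-o(1))4^n$. We raise their constant to $\frac14$, and construct a drawing which shows that it cannot be raised above $\frac{19}{32}$.

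## 1 Introduction

The crossing number $cr(G)$ is the least number of edge crossings in a drawing of $G$ in the plane. For interconnection networks, most lower bounds come from Leighton's method [7]. One routes a dense graph through $G$ with small congestion, so that a drawing of $G$ yields a drawing of the dense graph. Shahrokhi and Székely [11] applied this method to their asymptotically optimal integral uniform flow in the wrapped butterfly $BB_n$, and obtained $cr(BB_n)\ge(\frac{16}{125}-o(1))4^n$. The Harary–Hill formula for complete graphs, now a theorem [10], turns their constant into $\frac4{25}$. We ask how far bounds of this kind can be taken.

The method can lose in three places: the crossing number of the dense graph may be unknown, the flow may be ill chosen, and the routes also cross near the vertices of $G$. For complete bipartite graphs the first loss was removed by the proof of the Zarankiewicz formula [9]. We show that for butterflies without wrap-around the other two can be removed completely.

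Earlier results on these networks are surveyed in [3]. Manuel, Rajan, Rajasingh and Beulah [8] drew the unwrapped butterfly with $4^{n-1}-n2^{n-1}$ crossings, and gave a lower bound with leading term $4^n/59$. Cimikowski [2] gave an upper bound of order $4^n$ for the Beneš network. Sýkora and Vrťo [12] proved bounds with leading terms $4^n/20$ and $4^n/6$ for the cube connected cycles $CC_n$. The idea of routing a complete bipartite graph between the two end levels is theirs. Combined with [9], it already gives the leading terms of our lower bounds, but not the exact values.

In Section 3 we count the crossings near the vertices, and prove a lower bound for all banyan networks with prescribed degrees (Theorem 2). The main step is to match up the pairs of routes that meet, so that at most half of these pairs cross.

In Section 4 we show that generalized butterflies attain this bound whenever their inputs and outputs have even degree (Theorem 3). In particular, the upper bound of [8] is the exact value for every $n$. The same holds for our formulas for the Beneš network and for the cube connected paths, a family of maximum degree three (Theorem 4).

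Section 5 treats the two networks of [11], for which we do not determine the leading constant. The best upper bound that we have found stated for $BB_n$ has leading term $\frac78 4^n$ [13]. Drawings of the hypercube [4, 14] can be converted into drawings of $CC_n$ and $BB_n$, and the best of them gives the constants $0.1551\ldots$ and $0.6206\ldots$. We lower these to $\frac{19}{128}=0.1484\ldots$ and $\frac{19}{32}=0.5937\ldots$, and prove lower bounds with the constants $\frac1{16}$ and $\frac14$ (Theorem 5).

Section 6 shows that our lower bound for wrapped butterflies is asymptotically tight when the radix tends to infinity.

## 2 Definitions

Let $n\ge1$, and let $\mathbf d=(d_0,\dots,d_n)$ be a sequence of integers, each at least 2. We set
$$W=d_0d_1\cdots d_n,\qquad c=d_1\cdots d_{n-1},\qquad s=\sum_{i=1}^{n-1}(d_i-1),$$
$$F(\mathbf d)=\frac W{16}\,\bigl(W-2d_0-2d_n+4-4s\bigr).$$

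A *banyan network of type* $\mathbf d$ is a graph whose vertices are divided into levels $V_0,\dots,V_n$, with the following properties.

- Every edge joins two consecutive levels. We direct it towards the higher one.
- A vertex of $V_i$ has $d_i$ incoming edges if $i>0$, and $d_i$ outgoing edges if $i<n$.
- From each *input* (vertex of $V_0$) to each *output* (vertex of $V_n$) there is exactly one directed path, called a *route*.

Vertices other than inputs and outputs are *internal*. Counting the routes that end at one output gives $|V_0|=W/d_0$. Hence there are $W$ edges between any two consecutive levels, and $|V_i|=W/d_i$. An edge from $V_{i-1}$ to $V_i$ lies on $(d_1\cdots d_{i-1})(d_i\cdots d_{n-1})=c$ routes. Thus the routes form an integral flow with value $c$ on every edge.

Every directed path extends to a route, so there is at most one directed path between any two vertices. Consequently two routes are disjoint or intersect in one subpath, possibly a single vertex.

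For a word $x=(x_0,\dots,x_n)$ with $x_i\in\{1,\dots,d_i\}$, let $x^{(i)}$ be obtained by replacing $x_i$ with a blank. The *generalized butterfly* $B(\mathbf d)$ is the union of the $W$ paths $x^{(0)}x^{(1)}\cdots x^{(n)}$. A step from level $i-1$ to level $i$ fills position $i-1$ and erases position $i$. It follows that $B(\mathbf d)$ is a banyan network of type $\mathbf d$.

The $n$-dimensional *butterfly of radix* $d$ is $BF_{n,d}=B(d,\dots,d)$, with $n+1$ entries, and $BF_n=BF_{n,2}$. The *Beneš network* $BN_n$ consists of two copies of $BF_n$ with corresponding outputs identified, so $BN_n=B(2,\dots,2,4)$.

For $n\ge3$, the *wrapped butterfly* $BB_{n,d}$ has vertices $(w,i)$, where $w$ is a word of length $n$ over $d$ letters and $i\in\{1,\dots,n\}$ is taken modulo $n$. It has an edge $(w,i)(w',i+1)$ whenever $w$ and $w'$ agree outside position $i$. It arises from $BF_{n,d}$ by identifying each input with one output. We write $BB_n=BB_{n,2}$.

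For a binary word $w$, let $w^i$ be $w$ with its $i$th bit changed. The *cube connected cycles* $CC_n$ has the same vertices as $BB_n$. It has *cyclic edges* $(w,i)(w,i+1)$, and *cubic edges* $(w,i)(w^i,i)$ of dimension $i$. Deleting the edges $(w,n)(w,1)$ gives the *cube connected paths* $CP_n$. The $k$-dimensional cube is denoted by $Q_k$.

## 3 Integral flows and crossings in banyan networks

Our lower bounds use one outside result. It was proved by OpenAI [9]; see also [6, Theorem 3].

**Theorem 1 ([9])** *For all positive integers $p$ and $q$,*
$$cr(K_{p,q})=\Big\lfloor\frac p2\Big\rfloor\Big\lfloor\frac{p-1}2\Big\rfloor\Big\lfloor\frac q2\Big\rfloor\Big\lfloor\frac{q-1}2\Big\rfloor .$$

In particular, $cr(K_{p,q})\ge p(p-2)q(q-2)/16$ for $p,q\ge2$.

Call an unordered pair of routes a *meeting pair* if the routes have a common vertex, different inputs and different outputs. It is known from wire ordering and edge bundling that paths can be ordered along the edges of a drawing so that only unavoidable crossings occur; see [1]. The next proof gives an explicit order of this kind, and then bounds the number of crossings that remain.

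**Lemma 1** *Let $G$ be a banyan network of type $\mathbf d$ with $p$ inputs, $q$ outputs and $T$ meeting pairs. Then*
$$cr(K_{p,q})\le c^2\,cr(G)+T/2 .$$

**Proof.** Take an optimal drawing of $G$. Replace the vertices by small discs and the edges by thin strips. In each strip we draw its $c$ routes as parallel curves, in an order given below. In the disc of an internal vertex each route is drawn as a chord. In the disc of an input or output each route is drawn as a radius.

This gives a drawing of $K_{p,q}$ with $c^2cr(G)$ crossings outside the discs. Multiple points can be perturbed, and self-crossings removed, without increasing the count. It remains to choose the orders so that at most $T/2$ pairs of chords cross.

Let $P$ be a route with vertices $v_0,\dots,v_n$ and edges $e_i=v_{i-1}v_i$. For $1\le i\le n-1$ define two numbers.

- $\lambda_i$ is the rank of $e_i$ among the incoming edges at $v_i$, listed counterclockwise starting from $e_{i+1}$.
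- $\rho_i$ is the rank of $e_{i+1}$ among the outgoing edges at $v_i$, listed clockwise starting from $e_i$.

The *key* of $P$ on $e_k$ is
$$(\lambda_{k-1},\lambda_{k-2},\dots,\lambda_1,\ \rho_k,\rho_{k+1},\dots,\rho_{n-1}).$$
Distinct routes through an edge have distinct keys. We place them from left to right, facing in the direction of the edge, in increasing lexicographic order of their keys.

Let two distinct routes intersect in the subpath $S=v_j\cdots v_l$, and suppose that $j<l$. If $j>0$, then on every edge of $S$ their keys first differ in $\lambda_j$. If $j=0$, then $l<n$, and on every edge of $S$ their keys first differ in $\rho_l$. In both cases the same route is on the left throughout $S$. We make three observations.

(a) The two chords do not cross at $v_i$ for $j<i<l$, since the routes enter and leave in the same order.

(b) If $j>0$, they do not cross at $v_j$. Indeed, the left route has the smaller $\lambda_j$. So going counterclockwise we meet the exit of the right route, the exit of the left route, the entry of the left route, and the entry of the right route.

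(c) If $l<n$, they cross at $v_l$ exactly when the left route has the larger $\rho_l$. Indeed, going clockwise we meet the entry of the right route, the entry of the left route, and then the two exits in increasing order of $\rho_l$. In particular, they do not cross at $v_l$ if $j=0$.

It follows that only meeting pairs cross inside the discs, and that such a pair can cross only at its last common vertex. This conclusion is immediate when $S$ is a single vertex.

Write a meeting pair as $\{P_1SP_2,\ P_1'SP_2'\}$, where $S$ is the common subpath. Define its *partner* to be $\{P_1SP_2',\ P_1'SP_2\}$. This is a different meeting pair with the same common subpath, and taking partners is an involution. We claim that a pair and its partner do not both cross.

Suppose first that $S$ contains an edge. Then $P_1$, $P_1'$ and $S$ determine which route is on the left. Passing to the partner exchanges the two values of $\rho_l$, so by (c) exactly one of the two pairs crosses.

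Suppose next that $S$ is a single vertex. Then the two pairs join the same four strips in two different ways. Only one pairing of four disjoint arcs of a circle gives crossing chords, so at most one of the two pairs crosses.

Hence there are at most $T/2$ crossings in the discs. □

**Lemma 2** *A banyan network of type $\mathbf d$ has $T=\frac12c^2\bigl(W(s-1)+d_0d_n\bigr)$ meeting pairs.*

**Proof.** We count the pairs by their first common vertex $v\in V_i$, where $1\le i\le n-1$. There are $\binom{d_i}2c^2$ pairs of routes that enter $v$ along different edges. These are exactly the pairs with first common vertex $v$, and they have different inputs.

Each route can be continued from $v$ in $d_i\cdots d_{n-1}$ ways, which lead to different outputs. Therefore
$$T=c^2\sum_{i=1}^{n-1}\frac W{d_i}\binom{d_i}2\Big(1-\frac1{d_i\cdots d_{n-1}}\Big)
=\frac{c^2W}2\Big(s-\sum_{i=1}^{n-1}\frac{d_i-1}{d_i\cdots d_{n-1}}\Big).$$
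The last sum telescopes to $1-1/c$, and $W/c=d_0d_n$. □

**Theorem 2** *Every banyan network $G$ of type $\mathbf d$ has $cr(G)\ge F(\mathbf d)$.*

**Proof.** Here $p=cd_n$ and $q=cd_0$. By Theorem 1,
$$\frac{cr(K_{p,q})}{c^2}\ge\frac{W^2-2W(d_0+d_n)+4d_0d_n}{16}.$$
By Lemmas 1 and 2, $cr(G)$ is at least this quantity minus $\frac14\bigl(W(s-1)+d_0d_n\bigr)$. The difference equals $F(\mathbf d)$. □

## 4 Optimal drawings of butterflies and related networks

For the binary butterfly, the upper bound in the next theorem is that of [8].

**Theorem 3** *If $d_0$ and $d_n$ are even, then $cr(B(\mathbf d))=F(\mathbf d)$, and this value is attained by a straight-line drawing. In particular, no banyan network of such a type has a smaller crossing number than $B(\mathbf d)$.*

**Proof.** By Theorem 2 it suffices to give the drawing. Rename the letters in positions $0$ and $n$ as $\pm1,\dots,\pm d_0/2$ and $\pm1,\dots,\pm d_n/2$.

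The path of a word $x$ will lie in the closed quadrant whose horizontal sign is that of $x_n$ and whose vertical sign is that of $x_0$. Put $x^{(i)}$ on the ray from the origin in this quadrant that makes the angle $i\pi/(2n)$ with the horizontal half-axis. This ray does not depend on the erased letter, since inputs lie on the horizontal axis and outputs on the vertical axis.

Along each ray, starting near the origin, place the vertices $x^{(i)}$ in increasing lexicographic order of
$$(|x_n|,x_{n-1},\dots,x_{i+1};\ |x_0|,x_1,\dots,x_{i-1}).\tag{1}$$
The first part is empty for $i=n$ and the second is empty for $i=0$. Choose the distances generically, and draw the edges as segments.

Two edges cross exactly when they lie between the same two rays and their ends occur in strictly opposite orders on these rays. Consider the edges $x^{(i-1)}x^{(i)}$ and $y^{(i-1)}y^{(i)}$ in one quadrant, and ignore the signs. By (1), they cross exactly when both of the following hold:

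- $x$ and $y$ agree in all positions after $i$;
- the order of $x_i$ and $y_i$ is strictly opposite to the lexicographic order of $(x_0,\dots,x_{i-1})$ and $(y_0,\dots,y_{i-1})$.

Put $D_i=d_0\cdots d_i$. For $i<n$, the number of crossings between levels $i-1$ and $i$, in all four quadrants, is
$$4\cdot\frac{W}{2D_i}\binom{d_i}2\binom{D_{i-1}/2}2=\frac W8(d_i-1)(D_{i-1}-2).$$
For $i=n$ it is
$$4\binom{d_n/2}2\binom{D_{n-1}/2}2=\frac W{16}(d_n-2)(D_{n-1}-2).$$
Since $\sum_{i=1}^{n-1}(d_i-1)(D_{i-1}-2)=D_{n-1}-d_0-2s$, the total is
$$\frac W{16}\bigl(2D_{n-1}-2d_0-4s+W-2d_n-2D_{n-1}+4\bigr)=F(\mathbf d).\qquad\square$$

**Theorem 4** *The following hold.*

*(i) For $n\ge1$ and even $d$, $\;cr(BF_{n,d})=\frac1{16}d^{2n+2}-\frac14n(d-1)d^{n+1}$. In particular, $cr(BF_n)=4^{n-1}-n2^{n-1}$.*

*(ii) For $n\ge1$, $\;cr(BN_n)=4^n-(n+1)2^n$.*

*(iii) For $n\ge3$, $\;cr(CP_n)=4^{n-2}-(n-1)2^{n-2}$.*

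**Proof.** Parts (i) and (ii) are cases of Theorem 3. For (iii) we show that $cr(CP_n)=cr(BF_{n-1})$.

Each internal vertex of $BF_{n-1}$ lies on the paths of two words. Split it into two vertices, one on each path, and join them by a *new edge*. Call the resulting graph $G'$. Contracting the cubic edges of dimensions $1$ and $n$ in $CP_n$ gives $G'$. The ends of these edges have degree two, so $CP_n$ is a subdivision of $G'$ and $cr(CP_n)=cr(G')$.

Consider an internal vertex $x^{(i)}$ in the drawing of Theorem 3. By (1), its neighbours on each of the two adjacent rays are ordered by the letter $x_i$. Hence the two edges that belong to the same word are consecutive around $x^{(i)}$. The vertex can therefore be split without new crossings, and $cr(G')\le cr(BF_{n-1})$.

Conversely, take an optimal drawing of $G'$ and form discs and strips as in Lemma 1. The routes of $BF_{n-1}$ lift to paths in $G'$. At an internal vertex, each of the four combinations of an incoming and an outgoing edge is used by $c/2$ routes. So each new edge carries $c$ routes, like every other edge.

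The strip of a new edge and the two discs at its ends together form a topological disc. Identify it with a round disc, preserving orientation, so that a cross-section of the strip becomes a chord $\sigma$. Order the routes and draw them as chords exactly as in Lemma 1. The $c$ routes that use the new edge meet $\sigma$ once, and the others miss it.

We may assume that no two routes cross on $\sigma$. We can then choose the identification so that the whole strip corresponds to a thin neighbourhood of $\sigma$, in which these $c$ routes run parallel. Every crossing of $G'$ now yields $c^2$ crossings of routes, and there are at most $T/2$ other crossings.

Thus Lemma 1 for $BF_{n-1}$ remains true with $cr(G')$ on the right-hand side. The calculation in Theorem 2 gives $cr(G')\ge F(2,\dots,2)=cr(BF_{n-1})$. □

## 5 The crossing numbers of $CC_n$ and $BB_n$

A drawing of $Q_n$ gives a drawing of $CC_n$ in which each cycle is confined to a small disc. We save crossings by stretching the cycles. Our starting point is a drawing of $Q_5$ with 56 crossings. Such drawings are well known (see [4, 14]), but we need one with an additional property.

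In a drawing of $Q_5$, call two edges at a vertex a *couple* if they are consecutive around the vertex and have dimensions $i$ and $i+1$ for some $1\le i\le4$.

**Lemma 3** *There are a drawing of $Q_5$ with 56 crossings and an orientation of its edges such that every vertex has a couple of outgoing edges and a couple of incoming edges.*

**Proof.** Draw the 4-cycle with vertices
$$u_1=(-3,0),\quad u_2=(0,0),\quad u_3=(3,0),\quad u_4=(1,5)$$
using segments. Give dimension 1 to $u_1u_2$ and $u_3u_4$, and dimension 2 to the other two sides. From each vertex draw three rays, in the directions $(0,1)$, $(1,-1)$ and $(-1,-1)$. Give them dimensions 3, 4 and 5, respectively.

For each of the six pairs of vertices, exactly one ray of the first crosses a ray of the second. The only ray that crosses the cycle is the vertical ray from $u_2$, and it does so once. So this picture has 7 crossings.

Direct the sides of the cycle from $u_1,u_3$ to $u_2,u_4$. Direct the rays according to Table 1, and arbitrarily where the table prescribes nothing.

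| vertex | dimensions in clockwise order | outgoing couple | incoming couple |
|---|---|---|---|
| $u_1$ | 3, 2, 1, 4, 5 | 1, 2 | 4, 5 |
| $u_2$ | 3, 2, 4, 5, 1 | 4, 5 | 2, 3 |
| $u_3$ | 3, 4, 5, 2, 1 | 1, 2 | 4, 5 |
| $u_4$ | 3, 4, 1, 2, 5 | 3, 4 | 1, 2 |

Table 1. *The couples at the four vertices.*

The rays leave a large disc in three groups of four, one group for each dimension. Take a plane drawing of $Q_3$, with its dimensions named 3, 4, 5. Adjacent vertices see the three dimensions in opposite cyclic orders. Replace each vertex with clockwise order 3, 4, 5 by a small copy of our disc. Replace each of the other vertices by a mirror image of the disc, with all directions reversed.

Along each edge of $Q_3$, the two groups of four rays have opposite clockwise orders. So they can be joined by four parallel curves, each connecting two copies of the same $u_j$. The directions at the two ends of each curve agree. The result is the required drawing of $Q_5$, with $8\cdot7=56$ crossings. □

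**Theorem 5** *For $n\ge5$,*
$$4^{n-2}-(n-1)2^{n-2}\ \le\ cr(CC_n)\ \le\ \tfrac{19}{128}\,4^n,$$
$$4^{n-1}-(n+2)2^{n-1}\ \le\ cr(BB_n)\ \le\ \tfrac{19}{32}\,4^n+4n2^n .$$

**Proof.** The first lower bound follows from Theorem 4(iii), since $CP_n$ is a subgraph of $CC_n$. For the second, take a drawing of $BB_n$. Separate each of the $2^n$ identified vertices into an input and an output, both of degree two. This costs at most one crossing per vertex, so $cr(BB_n)\ge cr(BF_n)-2^n$. Now use Theorem 4(i).

We next draw $CC_n$. Put $M=2^{n-5}$ and write $w=(u,y)$. Here $u$ consists of the first five bits, and the other bits are read as an integer $0\le y<M$. In the drawing of Lemma 3, replace each vertex $u$ by a small rectangle $R_u$ and each edge by a strip. The $M$ cycles $(u,y)$ will be drawn in $R_u$, and each strip will carry the $M$ corresponding cubic edges in parallel.

Read the labels $y$ of the edges in a strip clockwise along the boundary of $R_u$. We require them to increase if the edge of $Q_5$ is outgoing at $u$, and to decrease if it is incoming. Parallel curves in the strip then join equal labels, as they must.

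In $R_u$, draw the $M$ cycles as disjoint thin horizontal ovals, stacked from bottom to top in increasing order of $y$, and all laid out alike. The two dimensions of a couple correspond to adjacent vertices of a cycle. Put the two vertices of the outgoing couple at the left end of each oval, and those of the incoming couple at the right end. All other vertices lie on the two long sides. Reserve a separate vertical band for each of their dimensions, in an order compatible with the order along the cycle. There are three kinds of cubic edges to draw.

*Dimensions $6,\dots,n$.* For $0\le j\le n-6$, the corresponding $M/2$ edges join ovals whose labels differ by $2^j$. Draw them as vertical segments with distinct abscissae in their band, and place the vertices at the ends of these segments. Each segment crosses at most $2^{j+1}$ long sides. This gives at most $\sum_jM2^j=M^2-M$ crossings.

*The dimension among $1,\dots,5$ that is in neither couple.* Draw its $M$ edges as vertical segments with distinct abscissae in their band. Lead them all to the top of $R_u$, or all to the bottom, as the cyclic order at $u$ requires. Their left-to-right order can be chosen freely, so the requirement on the labels can be met. This gives at most $\sum_{k=0}^{M-1}(2k+1)=M^2$ crossings.

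*The two couples.* Two edges leave the left end of each oval. Separate these $2M$ edges into two bundles according to dimension, keeping the order of $y$ within each bundle. The cyclic order at $u$ determines which bundle is the upper one. An edge with label $y$ in the upper bundle has to cross an edge with label $y'$ in the lower bundle only if $y\le y'$. So $M(M+1)/2$ crossings suffice. Do the same at the right end. Read clockwise, the labels increase on the left side of $R_u$ and decrease on the right side, as required.

Each rectangle thus contains at most $3M^2$ crossings, and each crossing of two strips gives $M^2$ crossings. Therefore
$$cr(CC_n)\le(32\cdot3+56)M^2=\tfrac{19}{128}\,4^n .$$

Finally, we draw $BB_n$ along a drawing of $CC_n$. Let the edge $(w,i)(w,i+1)$ follow the cyclic edge with the same ends. Let the edge $(w,i)(w^i,i+1)$ follow the path of length two through $(w^i,i)$. Each edge of $CC_n$ is followed by two curves. In a small disc around a vertex, four curves end and one passes through, which causes at most four crossings. Hence $cr(BB_n)\le4\,cr(CC_n)+4n2^n$. □

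## 6 Wrapped butterflies of large radix

For large radix the gap in Theorem 5 closes, uniformly in the dimension.

**Theorem 6** *For all $n\ge3$ and $d\ge2$,*
$$\frac1{16}-\frac1d\ \le\ \frac{cr(BB_{n,d})}{d^{2n+2}}\ \le\ \frac1{16}+\frac{38}d .$$

**Proof.** Separating an identified vertex into an input and an output costs at most $d^2$ crossings. Theorem 2 holds for both parities of $d$, and gives
$$cr(BB_{n,d})\ge\tfrac1{16}d^{2n+2}-\tfrac14n(d-1)d^{n+1}-d^{n+2}.$$
The lower bound follows, since $n/4+1\le d^{n-1}$.

For the upper bound, suppose that the vertices of a graph $G$ are divided into classes indexed by the vertices of a graph $H$. Suppose that two different classes are joined by at most $t$ edges, and by none unless they are adjacent in $H$. Suppose also that each class meets at most $r$ edges. Draw each class in a small disc around its vertex in an optimal drawing of $H$, using segments inside the discs. This shows that
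$$cr(G)\le t^2cr(H)+\tfrac12r^2|V(H)|.\tag{2}$$

Let $H_k$ be the Cartesian product of $k$ copies of $K_d$, and put $h_k=cr(H_k)/d^{2k}$. Hill's drawing of $K_d$ [5] gives $h_1\le d^2/64$. Apply (2) to $G=H_{k+1}$ and $H=H_k$, with $t=d$ and $r=(k+\frac12)d^2$. We get
$$h_{k+1}-h_k\le\tfrac12(k+\tfrac12)^2d^{2-k}\le d\,(k+\tfrac12)^22^{-k}.$$
Since $\sum_{k\ge1}(k+\frac12)^22^{-k}=\frac{33}4$, it follows that $h_n\le d^2/64+33d/4$.

Now apply (2) to $G=BB_{n,d}$ and $H=H_n$, with one class for each word $w$, and with $t=2$ and $r=2nd$. This gives
$$\frac{cr(BB_{n,d})}{d^{2n+2}}\le\frac1{16}+\frac{33}d+\frac{2n^2}{d^n}.$$
The last term is at most $5/d$, because $2n^2\le5\cdot2^{n-1}$. □

Two questions remain open: the exact value of $cr(B(\mathbf d))$ in general when $d_0$ or $d_n$ is odd, and the leading constants of $cr(BB_n)$ and $cr(CC_n)$.
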